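\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath{#1.}}}
\newenvironment{proof}[1][Proof]{\paradot{#1}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\def\eps{\varepsilon}
\def\S{{\cal S}}\def\X{{\cal X}}\def\Y{{\cal Y}}
\def\E{{\cal E}}\def\A{{\cal A}}
\def\EE{\mathbb{E}}
\def\kl{\mathrm{kl}}
\def\bmu{\bar\mu}

\begin{document}

\title{\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
The Regret Exponent of Randomized Finite-State\\ Prediction of Individual Sequences
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized, time-invariant machines with $K$ states that must
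predict every individual sequence almost as well as the best constant,
Markov or other context model with $d$ free parameters. Learning each
parameter separately gives long-run regret of about $K^{-1/d}$, while
the need to store a model only rules out regret below $K^{-2/d}$. We
show that $K^{-2/d}$ is the optimal rate up to logarithmic factors for
all $d\ge2$, under logarithmic and square loss, with or without side
information. To leading order, learning from arbitrary data therefore
takes no more bits than writing down the answer. If the data may react
to the predictions, the optimal rate is $\Theta(K^{-1/d})$. For $d=1$
both rates are $\Theta(1/K)$, which closes a logarithmic gap left by
Meron and Feder.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

A predictor that has to run forever on a fixed device raises some basic
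questions. How much must it remember? Does it take more memory to find
a good model than to store one? Does the answer change if the data do
not come from a probabilistic source?

Time-invariant finite-state machines have been used to study such
questions since \cite{HC70}; see \cite{BOS24} for a survey. With $K$
states, the bias of a coin can be estimated with mean squared error of
order $1/K$ and no better \cite{Sam73,LR86}. Rajwan and Feder
\cite{RF00} and Meron and Feder \cite{MF04} took up the corresponding
problem for individual sequences: find the smallest long-run regret
that $K$ states can guarantee against constant or Markov predictors.
For randomized machines, binary sequences and constant predictors,
\cite{MF04} obtains $\Theta(1/K)$ under square loss, and the bounds
$\Omega(1/K)$ and $O(\log K/K)$ under logarithmic loss. Deterministic
machines are treated in \cite{MF04} and, for real-valued data, in
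\cite{DF14}.

Larger alphabets and Markov predictors have $d\ge2$ parameters. Running
$d$ binary machines side by side multiplies their numbers of states and
gives regret of about $K^{-1/d}$. Counting the models that a machine
can represent gives the lower bound $K^{-2/d}$. We know of no earlier
result that narrows this gap in the exponent for individual sequences.

Our goal is to close it. We prove that the optimal regret $R(K)$
satisfies
\[
 \Omega(K^{-2/d})\;\le\;R(K)\;\le\;O\big(K^{-2/d}(\log K)^{d+11}\big)
 \qquad(d\ge2).
\]
Regret $\eps$ thus takes $\frac d2\log_2\frac1\eps+O(\log\log\frac1\eps)$
bits. For example, competing with all first-order binary Markov
predictors costs the same number of states, up to logarithmic factors,
as competing with constant ones.

The construction has three parts.
\begin{enumerate}
\item A given machine is improved by interrupting it now and then with a
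much slower one, which estimates a model and uses it for a while. The
numbers of states add. If the data drift, the slow machine loses, but
the fast one gains at least as much by following the drift.
\item The slow machine reads the digits of the parameters starting from
the least significant. The measurements that need many states are then
made while little is stored.
\item Contexts may occur in bursts, so that an estimate rests on data
unlike those it is used on. We limit the use of each estimate, and show
that whenever this stops the slow machine from helping, a concave
function of the context frequencies supplies the progress instead.
\end{enumerate}

Several ingredients have precedents. Reducing regret by stacking
learners on different time scales is due to Peng and Zhang \cite{PZ23},
and Peng and Rubinstein \cite{PR23} separate oblivious from adaptive
data for learners with little memory. Those articles concern a large
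finite set of experts and do not track the constant in front of the
number of bits, which is our subject. That a bounded sequence cannot
fluctuate on every time scale is used in \cite{Dru13,QV19}. Recovering
a number from its last digit upwards is familiar from phase estimation
\cite{Kit95}. Our urns are those of \cite{Sam73,LR86}, also known as
imaginary sliding windows \cite{Rya96}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:generic}
gives a generic reduction from individual sequences to independent
data, and Section~\ref{sec:probe} builds the machine to which we apply
it. Section~\ref{sec:main} combines the two in the main theorem.
Section~\ref{sec:unknown} treats an unknown context map,
Section~\ref{sec:adaptive} treats data that react to the predictions,
and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We first describe the comparison classes and the machines, and then
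introduce coordinates in which both losses can be handled together.

\paradot{Contexts and Tables}
Let $\X$ be a finite set and $\Y=\{1,\dots,m\}$ with $m\ge2$. At time
$t$ the predictor sees side information $x_t\in\X$, announces a
distribution $p_t$ on $\Y$, and sees $y_t$. Its loss $\ell(p_t,y_t)$ is
either $-\log p_t(y_t)$ or $|p_t-1_{y_t}|^2$. Here $|\cdot|$ is the
Euclidean norm and logarithms are natural.

\begin{definition}[context map]
A context map has a finite set $\S$ of contexts, a first context $s_1$
determined by $x_1$, and an update $s_{t+1}=\psi(s_t,y_t,x_{t+1})$. It
is connected if every context can be reached from every other. A table
$\theta$ assigns a distribution $\theta(\cdot|s)$ on $\Y$ to each
context. The dimension of the map is $d=|\S|(m-1)$.
\end{definition}

\begin{example}
A single context gives the constant predictors, with $d=m-1$. The last
$k$ symbols give the Markov predictors of order $k$, with
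$d=m^k(m-1)$. The choice $s_t=x_t$ allows arbitrary context sequences.
All three maps are connected.
\end{example}

We call $e_t=(s_t,y_t)\in\E:=\S\times\Y$ an \emph{event}. For a
distribution $\mu$ on $\E$, let $\ell(\theta,\mu)$ be the expected loss
of the table $\theta$, and let $H(\mu)=\min_\theta\ell(\theta,\mu)$.
The function $H$ is nonnegative, concave and continuous. On $n$ events
with frequency vector $\bmu_n$, the best table loses $nH(\bmu_n)$.

\begin{definition}[machine, regret]
A machine has finitely many states, one of them initial. In state $q_t$
it predicts $p_t=p(q_t,x_t)$, and it draws $q_{t+1}$ from a
distribution that depends only on $(q_t,x_t,y_t)$. Its regret is
\[
 \sup_{(x_t,y_t)_{t\ge1}}\ \limsup_{n\to\infty}
 \Big(\frac1n\sum_{t\le n}\EE\,\ell(p_t,y_t)-H(\bmu_n)\Big).
\]
$R(K)$ is the infimum of the regret over machines with at most $K$
states.
\end{definition}

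A machine has no clock and cannot reread its random choices.
Remembering the previous event, and hence knowing $s_t$, multiplies its
number of states by at most $|\E|+1$. For upper bounds we therefore let
machines read an arbitrary sequence of events, with a table $p_q$
attached to each state $q$. Connectedness is needed only for lower
bounds.

Throughout, $\eps>0$ is small and $L=\log(1/\eps)$. The constants in
$O(\cdot)$ and $\Omega(\cdot)$ depend only on the alphabets and the
context maps. The letter $B$ denotes nonnegative constants that may
depend on anything except $n$ and the data.

\paradot{Coins}
We attach a \emph{coin} $i$ to each of the $d$ pairs $(s,y)$ with
$y<m$. For square loss, an event $(s',y')$ \emph{tosses} this coin if
$s'=s$. For logarithmic loss, it does so if $s'=s$ and $y'\ge y$. In
both cases the outcome is heads if $y'=y$. Let $a_i(\mu)$ be the
probability under $\mu$ that coin $i$ is tossed, and $b_i(\mu)$ its
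conditional probability of heads (zero if $a_i(\mu)=0$).

Put $\varphi(b)=b$ for square loss and
$\varphi(b)=\frac2\pi\arcsin\sqrt b$ for logarithmic loss. For
$u\in[0,1]^d$ define
\[
 u_i(\mu)=\varphi(b_i(\mu)),\qquad
 D_\mu(u)=\sum_{i=1}^d a_i(\mu)\,(u_i-u_i(\mu))^2 .
\]

\begin{lemma}[losses in terms of coins]\label{lem:coins}
\mbox{}\\
1. If $\bmu=\frac1n\sum_t\mu_t$, then
$\frac1n\sum_tD_{\mu_t}(u(\bmu))\le H(\bmu)-\frac1n\sum_tH(\mu_t)$.
\\2. For each $u\in[0,1]^d$ there is a table $p_u$, all of whose losses
are $O(L)$, such that
$\ell(p_u,\mu)-H(\mu)\le O(L)\,(D_\mu(u)+\eps)$ for all $\mu$.
\\3. Let $Z$ be the average of $N$ independent Bernoulli variables with
means $b_1,\dots,b_N$, and let $w=\varphi(\EE Z)$. For $\tau>0$ and
$v\in[0,1]$,
\[
 \Pr(|\varphi(Z)-w|\ge\tau)\le2e^{-N\tau^2},\qquad
 (w-v)^2\le\frac2N\sum_{k=1}^N(\varphi(b_k)-v)^2 .
\]
\end{lemma}

\begin{proof}
Let $\kl$ be the binary relative entropy and
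$h(b,b')=(\sqrt b-\sqrt{b'})^2+(\sqrt{1-b}-\sqrt{1-b'})^2$. The
function $h$ is convex in $b$, and $h\le\kl$. Write
$z=\varphi(b)-\varphi(b')$. For the arcsine scale
$h=2-2\cos(\pi z/2)$, so
\begin{equation}\label{eq:hell}
 2z^2\le h(b,b')\le 3z^2 .
\end{equation}
Together with Pinsker's inequality for the linear scale, this gives
$\kl(b\|b')\ge z^2$ in both cases.

The excess $\ell(p,\mu)-H(\mu)$ equals
$\sum_s\mu(s)|p(\cdot|s)-\mu(\cdot|s)|^2$ for square loss. For
logarithmic loss the chain rule shows that it equals
$\sum_ia_i(\mu)\kl(b_i(\mu)\|p_i)$, where $p_i$ is the bias that $p$
gives to coin $i$. A table $\theta$ that is optimal for $\bmu$
therefore has excess at least $D_{\mu_t}(u(\bmu))$ under $\mu_t$.
Averaging over $t$ proves part 1.

For part 2 and square loss, complete the $m-1$ coordinates of each
context to a vector with sum one and project it onto the simplex. The
excess is at most $mD_\mu(u)$. For logarithmic loss, let $p_i$ be
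$\varphi^{-1}(u_i)$ clipped to $[\eps,1-\eps]$, so that
$|\varphi(p_i)-u_i|\le\sqrt\eps$. Since
$x\log x-x+1\le O(L)(\sqrt x-1)^2$ on $[0,1/\eps]$, we have
$\kl(b\|p_i)\le O(L)h(b,p_i)$. Now apply (\ref{eq:hell}).

Theorem 1 of \cite{Hoe63} states that
$\Pr(Z\ge x)\le e^{-N\kl(x\|\EE Z)}$ for $x\ge\EE Z$, and the lower
tail is symmetric. This gives the first claim of part 3. The second
follows from convexity of the square, or of $h$ together with
(\ref{eq:hell}).
\end{proof}

\section{From Independent Events To Individual Sequences}\label{sec:generic}

The result of this section is generic. It lets us improve a machine on
individual sequences by analysing another machine on independent
events. The second machine may decline to predict, and is then charged
what the first one guarantees.

\begin{definition}[achievable function]
A function $F$ of distributions on $\E$ is $K$-achievable if some
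machine with at most $K$ states and finite losses has expected total
loss at most $nF(\bmu)+B$, from every starting state and on every
string of $n$ events. Here $\bmu$ is the frequency vector of the string.
\end{definition}

\begin{definition}[probe]
A probe is a machine with one \emph{idle} state, which has no table.
Its other states are \emph{busy} and have tables with finite losses.
From every state and on every event, it moves to the idle state with
positive probability.

Put $f(q,\mu)=F(\mu)$ if $q$ is idle and $f(q,\mu)=\ell(p_q,\mu)$
otherwise. The probe \emph{converts $F$ into $F'$} if, when it starts
idle and reads independent events with arbitrary laws
$\mu_1,\dots,\mu_n$ of average $\bmu$,
\[
 \sum_{t\le n}\EE f(q_t,\mu_t)\le nF'(\bmu)+B .
\]
\end{definition}

\begin{theorem}[states add]\label{thm:add}
Let $F$ and $F'$ be continuous. If $F$ is $K$-achievable and a probe
with $K'$ states converts $F$ into $F'$, then $F'+\eta$ is
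$(K+K')$-achievable for every $\eta>0$.
\end{theorem}

\begin{proof}
Let $M$ achieve $F$ with constant $B_0$, and let $A$ bound $|F|$ and
all losses of $M$ and of the probe. Let $P_e$ be the transition matrix
of the probe on event $e$, and $\omega>0$ its smallest probability of
moving to the idle state. Choose an integer $T\ge1$ with $B_0/T\le\eta$,
and then a small $\kappa>0$ with $\kappa T\le\frac12$.

In the new machine each step is a \emph{tick} with probability
$\kappa$, independently of everything else. The probe moves only at
ticks. While it is idle, $M$ predicts and moves as usual. While it is
busy, the probe predicts and the state of $M$ is discarded; $M$ restarts
when the probe becomes idle again. This takes fewer than $K+K'$ states.

Fix a starting state and a string whose length $n$ is a multiple of
$T$. Cut the string into blocks of length $T$, and let $\mu_t$ be the
frequency vector of the block containing $t$. The $\mu_t$ average to
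$\bmu$. A block contains a tick with probability at most $\kappa T$. If
it contains none, it is predicted entirely by $M$ or entirely by one
table. With $q_t$ the state of the probe, the block starting at $t$
thus has expected loss at most
\begin{equation}\label{eq:block}
 T\big(\EE f(q_t,\mu_t)+\eta+2A\kappa T\big).
\end{equation}

Let $q'_t$ be the state of a second copy of the probe that also moves
only at ticks, but starts idle and reads independent events with laws
$\mu_t$. Over a block with frequency vector $\mu$, the transition
matrices of the two copies are
\[
 \prod_t\big(I+\kappa(P_{e_t}-I)\big)\quad\text{and}\quad
 \big(I+\kappa(P_\mu-I)\big)^T,\qquad P_\mu=\sum_e\mu(e)P_e .
\]
Their expansions in $\kappa$ agree to first order. In the maximal row
sum norm, each remainder is at most
$e^{2\kappa T}-1-2\kappa T\le4\kappa^2T^2$. Both matrices contract
$\ell_1$ distances between distributions by the factor
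$(1-\kappa\omega)^T\le1-\kappa\omega T/2$. After $k$ blocks the laws of
the two copies are therefore at distance at most
\[
 2(1-\kappa\omega T/2)^k+16\kappa T/\omega .
\]
Within a block, the law of $q'_t$ moves by at most $2\kappa T$. Summing
(\ref{eq:block}), and taking $\kappa$ small in terms of $A,T,\omega$
and $\eta$, we bound the expected total loss by
$\sum_t\EE f(q'_t,\mu_t)+2\eta n+B$.

Let $t_1<\dots<t_N$ be the ticks up to time $n$, and $\tilde\mu$ the
average of the $\mu_{t_k}$. Whether $t$ is a tick is independent of
$q'_t$. Given the ticks, the second copy is the original probe reading
independent events. Hence
\[
 \kappa\sum_{t\le n}\EE f(q'_t,\mu_t)
 =\EE\sum_{k\le N}f(q'_{t_k},\mu_{t_k})
 \le\EE[NF'(\tilde\mu)]+B .
\]
The vector $N\tilde\mu/n$ has mean $\kappa\bmu$ and variance $O(1/n)$.
Since $F'$ is uniformly continuous,
$\EE[NF'(\tilde\mu)]=\kappa nF'(\bmu)+o(n)$ uniformly over strings. The
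expected total loss is thus at most $n(F'(\bmu)+3\eta)+B$.

An incomplete last block costs at most $AT$ and moves $\bmu$ by
$O(T/n)$, so the bound holds for all $n$ with $4\eta$. Finally replace
$\eta$ by $\eta/4$.
\end{proof}

\section{A Probe Based On Urns And Digits}\label{sec:probe}

In this section $d\ge2$. We measure the regret that remains in
multiples of the concave function
\[
 G(\mu)=1+\frac1{2dL}\sum_{i=1}^d\log\Big(1+\frac{a_i(\mu)}\eps\Big),
 \qquad 1\le G\le2 .
\]

\begin{proposition}[one round of improvement]\label{prop:round}
There are a number $\chi=\Omega(L^{-d-2})$ in $(0,1)$ and a probe with
$O(L^{d+2}\eps^{-d/2})$ states that converts $H+\rho G$ into
$H+((1-\chi)\rho+\eps)G$ for every $\rho\ge0$.
\end{proposition}

We construct the probe and prove three lemmas, from which the
proposition follows.

\paradot{Digits}
Let $\delta=2^{-J}$ satisfy $\sqrt\eps/2<\delta\le\sqrt\eps$, and put
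$\tau_j=2^j\delta/8$. We combine readings $v_0,\dots,v_J\in[0,1]$ of a
number as follows. Let $k_{-1}=0$, and let $k_j$ be the integer nearest
to $v_j/\delta$ among those congruent to $k_{j-1}$ modulo $2^j$, with
ties broken downwards. The estimate $\hat u$ is $\delta k_J$ clipped to
$[0,1]$. After stage $j<J$ it suffices to keep $k_j$ modulo $2^{j+1}$,
and $\hat u$ takes at most $2^{J+1}$ values.

\begin{lemma}[stability of the digits]\label{lem:digits}
For all readings and all $u\in[0,1]$,
\[
 (\hat u-u)^2\le\eps+256\sum_{j=0}^J(v_j-u)^2\,1\{|v_j-u|\ge\tau_j\}.
\]
\end{lemma}

\begin{proof}
Call $j$ good if $|v_j-u|<\tau_j$. If $J$ is not good, the right side
exceeds one. Otherwise let $j$ be the smallest index such that
$j,\dots,J$ are all good. Then $|k_j-u/\delta|<\frac582^j$. For $l>j$
it follows that
$|k_j-v_l/\delta|<\frac582^j+\frac182^l<2^{l-1}$, and so $k_l=k_j$ by
induction. Thus $|\hat u-u|<2^j\delta$. This is at most $\sqrt\eps$ if
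$j=0$, and equals $16\tau_{j-1}\le16|v_{j-1}-u|$ otherwise.
\end{proof}

\paradot{The Probe}
A \emph{guess} is a vector $\alpha$ of $d$ powers of two in
$[\eps/2,1]$. Its entry $\alpha_i$ stands for the rate at which coin $i$
is tossed. The set $\A$ of guesses has size $O(L^d)$. Put
\[
 U=d(J+1),\qquad N_j=\lceil4L/\tau_j^2\rceil,\qquad
 \gamma=\eps/8,\qquad\sigma=\eps/N_0,
\]
\[
 \beta=\frac{\gamma\sigma}{16U},\qquad\zeta=\eps\beta,\qquad
 \lambda=c\,\zeta,\qquad c=c_0/L^2\le\tfrac14,
\]
where $c_0$ is a small constant fixed in Lemma~\ref{lem:cost}. The probe
has three modes.

\emph{Idle.} With probability $\lambda$ it begins an attempt and stores
a uniformly random guess $\alpha$.

\emph{Measuring.} An attempt makes $U$ measurements, one for each stage
$j=0,\dots,J$ and, within the stage, each coin $i$. Meanwhile the probe
predicts uniformly. A measurement starts with an urn of $N_j$ balls,
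all marked tails. In each step at most one of the following happens.
\begin{itemize}
\item With probability $\beta$ the attempt is aborted and the probe
becomes idle.
\item If the event tosses coin $i$, then with probability
$\gamma/\alpha_i$ a ball marked with the outcome is inserted.
\item With probability $\gamma\eps/\alpha_i$ a dummy ball marked tails
is inserted.
\end{itemize}
An inserted ball replaces a uniformly random one. After each insertion
the measurement ends with probability $\sigma$. The reading $v_j$ for
coin $i$ is then $\varphi$ of the fraction of heads, and the digits of
coin $i$ are updated.

\emph{Holding.} The measurements produce $\hat u\in[0,1]^d$, and the
probe now predicts with the table $p_{\hat u}$ of
Lemma~\ref{lem:coins}. On event $e$ it becomes idle with probability
\[
 \zeta\Big(1+\sum_i1\{e\text{ tosses }i\}/\alpha_i\Big).
\]

For small $\eps$ these are valid transition probabilities. Of the urn,
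only the number of heads is stored. Since $N_j=O(L4^{J-j})$ and
$d\ge2$, the number of states is
\begin{equation}\label{eq:states}
 O\Big(|\A|\sum_{j=0}^J2^{jd}\,L\,4^{J-j}\Big)=O(L^{d+2}\eps^{-d/2}).
\end{equation}

From now on the probe starts idle and reads independent events with
laws $\mu_1,\dots,\mu_n$ of average $\bmu$. Put $\lambda'=\lambda/|\A|$.
In each step an attempt with a given guess begins with probability at
most $\lambda'$. A measuring probe becomes idle with probability
$\beta$, and any busy probe with probability at least $\zeta$. Induction
on $t$ gives, for every guess $\alpha$,
\begin{equation}\label{eq:occ}
 \Pr(\text{measuring with $\alpha$ at }t)\le\frac{\lambda'}\beta,\qquad
 \Pr(\text{busy with $\alpha$ at }t)\le\frac{\lambda'}\zeta .
\end{equation}
In particular the probe is measuring with probability at most $c\eps$
and busy with probability at most $c$.

\begin{lemma}[drift pays for the probe]\label{lem:cost}
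Let $\Delta=H(\bmu)-\frac1n\sum_tH(\mu_t)$. If $c_0$ is small enough,
then
\[
 \sum_{t\le n}\EE\big[1\{q_t\text{ busy}\}
 (\ell(p_{q_t},\mu_t)-H(\mu_t))\big]\le n(\Delta+\eps).
\]
\end{lemma}

\begin{proof}
Write $u=u(\bmu)$ and $D_t=D_{\mu_t}(u)$. By Lemma~\ref{lem:coins},
$\sum_tD_t\le n\Delta$, and the excess loss in a holding state is at
most
\[
 O(L)\Big(\eps+D_t+\sum_ia_i(\mu_t)(\hat u_i-u_i)^2\Big).
\]
By (\ref{eq:occ}), the first two terms and the measuring states
contribute $O(cL)\,n(\Delta+\eps)$ in total. Given the present state, a
hold ends with probability at least $\zeta a_i(\mu_t)/\alpha_i$, for
each $i$. The third term therefore contributes at most $O(L)W/\zeta$,
where
\[
 W=\EE\sum_{\text{holds}}\sum_i\alpha_i(\hat u_i-u_i)^2
\]
and the sum runs over holds that end within the $n$ steps. The expected
number of attempts is at most $\lambda n$, so Lemma~\ref{lem:digits}
gives
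\begin{equation}\label{eq:W}
 W\le d\eps\lambda n+256\,\EE\sum\alpha_i(v-u_i)^2\,1\{|v-u_i|\ge\tau_j\}.
\end{equation}
This sum runs over completed measurements, with coin $i$, stage $j$ and
reading $v$.

Consider one measurement. Condition on everything before it, on which
of its steps toss coin $i$, and on the random choices of the probe
during it. These determine when it ends and which balls are then in the
urn, but they do not involve the outcomes of its tosses. The marks on
the final balls are thus conditionally independent. A ball taken from
the event at time $t$ has bias $b_i(\mu_t)$, and initial and dummy balls
have bias zero.

Let $w$ be $\varphi$ of their average bias. By Lemma~\ref{lem:coins},
$|v-w|\ge\tau_j/2$ has conditional probability at most $2\eps$. Outside
this event, $|v-u_i|\ge\tau_j$ implies $|v-u_i|\le2|w-u_i|$. The
conditional expectation of the summand in (\ref{eq:W}) is hence at most
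\[
 2\eps+\frac{8\alpha_i}{N_j}\sum_{\text{final balls}}
 (\varphi(\text{bias})-u_i)^2 .
\]
Whatever has happened when a ball enters the urn, it becomes a final
ball with probability at most
$\sum_{k\ge0}\sigma(1-1/N_j)^k=\sigma N_j\le\eps$. So the terms $2\eps$
and the initial balls contribute at most $10\eps U\lambda n$ over all
measurements.

If the probe is measuring coin $i$ at time $t$, the ball that it may
insert contributes in expectation at most
\[
 \frac\gamma{\alpha_i}\Big(a_i(\mu_t)(u_i(\mu_t)-u_i)^2+\eps\Big)
 \cdot\sigma N_j\cdot\frac{8\alpha_i}{N_j}
 \le8\gamma\sigma(D_t+\eps).
\]
The probe is measuring with probability at most $\lambda/\beta$, and
$\gamma\sigma/\beta=16U$. Altogether $W=O(U)\lambda n(\Delta+\eps)$.
Since $U=O(L)$ and $\lambda/\zeta=c$, the total excess is
$O(cL^2)\,n(\Delta+\eps)$, with a constant that does not depend on
$c_0$.
\end{proof}

It remains to show that the probe is busy often enough, unless the
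context frequencies fluctuate. Their fluctuation is measured by
\[
 \Gamma=2dL\Big(G(\bmu)-\frac1n\sum_tG(\mu_t)\Big)\ge0 .
\]

\begin{lemma}[steady contexts keep the probe busy]\label{lem:busy}
If $\Gamma\le1/48$, then
\[
 \sum_{t\le n}\Pr(q_t\text{ busy})\ge\frac{cn}{12d|\A|}-\frac1\zeta .
\]
\end{lemma}

\begin{proof}
Put $z_{it}=(a_i(\mu_t)+\eps)/(a_i(\bmu)+\eps)$ and
$\Gamma_t=\sum_i(z_{it}-1-\log z_{it})$. Every summand is nonnegative.
Each $z_{it}$ has time average one, so the $\Gamma_t$ average to
$\Gamma$. Call $t$ bad if $z_{it}<\frac12$ for some $i$. Then
$\Gamma_t>\frac16$, so at most $n/8$ times are bad.

Consider only the guess with $\alpha_i\le a_i(\bmu)+\eps<2\alpha_i$ for
all $i$. The expected number of its attempts lies between
$\frac34\lambda'n$ and $\lambda'n$. At a time that is not bad, a running
measurement ends with probability
$\gamma\sigma(a_i(\mu_t)+\eps)/\alpha_i\ge\gamma\sigma/2=8U\beta$, and
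is aborted with probability $\beta$. At most $U\lambda'n$ measurements
end in expectation, so the expected number of aborts at such times is
at most $\lambda'n/8$. By (\ref{eq:occ}) the same bound holds for
aborts at bad times. At most one attempt is unfinished after step $n$.
The expected number of holds that end is therefore at least
$\lambda'n/2-1$.

Since $2\log z\le z$, we have
$a_i(\mu_t)/\alpha_i\le2z_{it}\le4+4(z_{it}-1-\log z_{it})$. A hold thus
ends at time $t$ with probability at most $\zeta(5d+4\Gamma_t)$. Let
$\xi_t\le\lambda'/\zeta$ be the probability of holding with our guess at
time $t$. Then
\[
 \frac{\lambda'n}2-1\le\sum_t\xi_t\,\zeta(5d+4\Gamma_t)
 \le5d\zeta\sum_t\xi_t+\frac{\lambda'n}{12},
\]
and the claim follows from $\lambda'/\zeta=c/|\A|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
Take $F=H+\rho G$. By Lemma~\ref{lem:cost} and $G\ge1$,
\begin{align*}
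 \sum_t\EE f(q_t,\mu_t)
 &\le\sum_tH(\mu_t)+n(\Delta+\eps)
   +\rho\sum_t\big(G(\mu_t)-\Pr(q_t\text{ busy})\big)\\
 &=n\big(H(\bmu)+\rho G(\bmu)+\eps\big)
   -\rho\Big(\frac{n\Gamma}{2dL}+\sum_t\Pr(q_t\text{ busy})\Big).
\end{align*}
By Lemma~\ref{lem:busy} the last bracket is at least $2\chi n-1/\zeta$,
where
\[
 2\chi=\min\Big\{\frac1{96dL},\frac c{12d|\A|}\Big\}=\Omega(L^{-d-2}).
\]
Since $1\le G\le2$, we have
$\rho G+\eps-2\chi\rho\le((1-\chi)\rho+\eps)G$. The states were counted
in (\ref{eq:states}).
\end{proof}

\section{The Main Result For Individual Sequences}\label{sec:main}

We now iterate the improvement and compare the outcome with a lower
bound.

\begin{theorem}[optimal regret exponent]\label{thm:main}
For every connected context map of dimension $d\ge2$, under logarithmic
loss and under square loss,
\[
 \Omega(K^{-2/d})\le R(K)\le O\big(K^{-2/d}(\log K)^{d+11}\big).
\]
\end{theorem}

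The lower bound needs some care, because a state only has to specify a
prediction for the current context. We recover a whole table from the
predictions that follow it.

\begin{lemma}[states cover the tables]\label{lem:cover}
Fix a connected context map, a machine with $K$ states and $r>0$.
Suppose that for every table $\theta$ with entries at least $1/(2m)$
there is a way of generating data with the following properties. The
$x_t$ are independent and uniform. In each step an independent fair
coin is flipped, and on heads $y_t$ is a fresh draw from
$\theta(\cdot|s_t)$. Finally,
\[
 \limsup_n\frac1n\sum_{t\le n}\EE|p_t-\theta(\cdot|s_t)|\le r .
\]
Then $K=\Omega(r^{-d})$.
\end{lemma}

\begin{proof}
For contexts $s,s'$ fix a word of fewer than $|\S|$ pairs $(y,x)$ that
leads from $s$ to $s'$. For $z=(q,x,s)$ let $P_z(\cdot|s')$ be the
expected prediction of the machine after this word, when it starts in
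state $q$ with side information $x$. This defines $O(K)$ tables $P_z$,
none of which depends on $\theta$.

Let $z_t=(q_t,x_t,s_t)$. Given $z_t$, each such word is produced by
fresh draws with probability at least $(4m|\X|)^{-|\S|}$, independently
of the random choices of the machine. By Jensen's inequality,
\[
 \EE|P_{z_t}-\theta|\le O(1)\sum_{0\le j<|\S|}
 \EE|p_{t+j}-\theta(\cdot|s_{t+j})| .
\]
Averaging over $t$ shows that $\theta$ is within $O(r)$ of some $P_z$.
The tables $\theta$ fill a set of positive $d$-dimensional volume, and
comparing volumes gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The uniform predictor shows that $H+mG$ is $1$-achievable. By
Proposition~\ref{prop:round} and Theorem~\ref{thm:add} with
$\eta=\eps$, adding $O(L^{d+2}\eps^{-d/2})$ states replaces the
coefficient $\rho$ of $G$ by $(1-\chi)\rho+2\eps$. After
$\lceil L/\chi\rceil$ rounds,
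\[
 \rho\le m\eps+2\eps/\chi=O(\eps L^{d+2}),
\]
and the machine has $O(L^{2d+5}\eps^{-d/2})$ states and regret at most
$2\rho$. Since $9d/2\ge2d+5$, the number of states is at most $K$ when
$\eps$ is a large enough constant times $K^{-2/d}(\log K)^9$. This
proves the upper bound.

For the lower bound take a machine with regret at most $R<\infty$. The
losses that it can incur are then bounded. Draw $x_t$ uniformly and
$y_t$ from $\theta(\cdot|s_t)$. In each step the expected loss of the
machine exceeds that of $\theta$ by at least
$\frac12\EE|p_t-\theta(\cdot|s_t)|^2$. The data are independent of the
random choices of the machine, so by the reverse Fatou lemma the time
average of this quantity has limit superior at most $R$. By the
Cauchy--Schwarz inequality, Lemma~\ref{lem:cover} applies with
$r=\sqrt{2R}$.
\end{proof}

Achievability holds from every starting state. The machine that we have
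built therefore also competes, up to an additive constant, with the
best table on each time interval separately.

\section{Prediction With An Unknown Context Map}\label{sec:unknown}

Suppose now that the machine must compete with the best table of the
best among finitely many context maps. The class of all predictors with
$S$ states \cite{FMG92,WMF94} is an example, with $d=S(m-1)$. A simpler
probe determines the exponent for such classes up to an absolute
additive constant, however many maps there are.

\begin{theorem}[finitely many maps]\label{thm:union}
Consider logarithmic loss and finitely many context maps of dimension
at most $d$, where $d\ge2$. Suppose that one of them is connected and
has dimension $d$. The number of states needed for regret $\eps$ against
all of them is $\Omega(\eps^{-d/2})$ and at most
$\eps^{-d/2-6}L^{O(1)}$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:main}. For the upper
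bound, let an event record the contexts of all the maps. Let $H$ be the
minimum of their functions $H_k$; it is concave and continuous. We apply
Theorem~\ref{thm:add} with the new choice $G(\mu)=2-|\mu|^2\in[1,2]$,
for which
\[
 G(\bmu)-\frac1n\sum_tG(\mu_t)=\frac1n\sum_t|\mu_t-\bmu|^2=:V .
\]
Put $N=\lceil L/\eps^2\rceil$, $\sigma=\eps^3/N$, $\zeta=\eps\sigma$,
$c=\eps^3$ and $\lambda=c\zeta$. The probe leaves the idle state with
probability $\lambda$, and returns to it from every busy state with
probability $\zeta$. It is thus busy with probability at most $c$ at
each time, and for at least $cn/2-B$ steps in expectation.

To measure a set $Q\subseteq\E$, the probe uses an urn of $N$ balls. In
every step in which it stays busy, it inserts a ball marked heads if
$e_t\in Q$ and tails otherwise, and then ends the measurement with
probability $\sigma$. The reading is the fraction of heads rounded down
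to a multiple of $\eps$.

Each $H_k(\mu)$ is a sum of $O(1)$ terms $\pm\mu(Q)\log\mu(Q)$. The
probe estimates these sums term by term, keeping a running sum and the
best total so far as multiples of $\eps$, and selects the map with the
smallest total. For each coin of that map it then measures $a_i$ and
$a_ib_i$. It forms their ratio $\hat b_i$, clipped to $[0,1]$ and taken
as zero if undefined, and stores $\varphi(\hat b_i)$ to precision
$\sqrt\eps$. Finally it holds the resulting table $p_{\hat u}$. It
predicts uniformly while measuring. The number of states is
$O(N(\eps^{-2}+\eps^{-1-d/2}))=O(L\eps^{-3-d/2})$.

Call an attempt faulty if some reading is more than $3\eps$ from
$\bmu(Q)$. This requires a sampling error above $\eps$, which has
probability at most $2\eps$ by Hoeffding's inequality, or an average
bias of the final balls that is more than $\eps$ from $\bmu(Q)$. The
indicator of the latter event is at most
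\[
 \frac1{\eps^2N}\sum_{\text{final balls}}(\text{bias}-\bmu(Q))^2 .
\]
By induction on $t$, each of the $O(1)$ measurements is running at time
$t$ with probability at most $\lambda/((1-\zeta)\sigma)$. As before, a
ball becomes final with probability at most $\sigma N=\eps^3$. Summing
over initial and inserted balls, the expected number of faulty attempts
is $O(\lambda n(\eps+V/\eps^2))$. Each is followed by a hold of expected
length at most $1/\zeta$, with losses $O(L)$.

Suppose that an attempt is not faulty. For $x,x'\in[0,1]$ we have
$|x\log x-x'\log x'|\le O(L)(\eps+|x-x'|)$, so the selected map is
within $O(\eps L)$ of the best for $\bmu$. Also
$a_i(\bmu)|\hat b_i-b_i(\bmu)|=O(\eps)$. By (\ref{eq:hell}) and
$h(b,b')\le2|b-b'|$, this gives $D_{\bmu}(\hat u)=O(\eps)$.
Lemma~\ref{lem:coins} now yields
$\ell(p_{\hat u},\bmu)\le H(\bmu)+O(\eps L)$, and hence
\[
 \ell(p_{\hat u},\mu_t)-H(\mu_t)\le O(L)(\eps+|\mu_t-\bmu|)
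 \le O(L)(\eps+|\mu_t-\bmu|^2/\eps).
\]
The probe is measuring with probability $O(c\eps)$. Altogether, for a
constant $C$,
\[
 \frac1n\sum_t\EE f(q_t,\mu_t)\le H(\bmu)+\rho\Big(G(\bmu)-V-\frac c2\Big)
 +CcL\Big(\eps+\frac V{\eps^2}\Big)+\frac Bn .
\]
If $\rho\ge4CL\eps$, the probe therefore converts $H+\rho G$ into
$H+(1-c/8)\rho G$. Use Theorem~\ref{thm:add} with $\eta=c\rho/16$. After
$O(L/c)$ rounds the regret is $O(\eps L)$ and there are
$O(L^2\eps^{-6-d/2})$ states. Rescaling $\eps$ completes the proof.
\end{proof}

\section{The Adaptive Case}\label{sec:adaptive}

So far the sequence was fixed in advance. Let now an opponent choose
$x_t$ after seeing $p_1,\dots,p_{t-1}$, and $y_t$ after also seeing
$p_t$. Define $R^{\rm ad}(K)$ like $R(K)$, with the supremum taken over
randomized opponents and the expectation applied to $H(\bmu_n)$ as
well. Clearly $R(K)\le R^{\rm ad}(K)$.

\begin{theorem}[adaptive data]\label{thm:adaptive}
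For every connected context map of dimension $d\ge1$ and both losses,
$R^{\rm ad}(K)=\Theta(K^{-1/d})$. If $d=1$, then also
$R(K)=\Theta(1/K)$.
\end{theorem}

\begin{proof}
For the lower bound, generate data as in Lemma~\ref{lem:cover}. When the
fair coin shows tails, choose the $y$ that minimizes $g(y)$, where
$g=p_t-\theta(\cdot|s_t)$. The loss of the machine then exceeds that of
$\theta$ by $\Omega(|g|)$. Indeed, for logarithmic loss the difference
is at least $-g(y)$, and for square loss it is
\[
 |g|^2+2\sum_{y'}\theta(y'|s_t)(g(y')-g(y))\ge(\max g-\min g)/m .
\]
On heads the expected difference is nonnegative. So for a machine with
regret at most $R$, Lemma~\ref{lem:cover} applies with $r=O(R)$.

For the upper bound, keep for each context an urn of $k$ balls labelled
by symbols. This takes $O(k^d)$ states. If the current urn has counts
$z_y$, predict $(z_y+1)/(k+m)$ for logarithmic loss and $z_y/k$ for
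square loss. Add a ball labelled $y_t$, call the resulting proportions
$\pi_t$, and remove a uniformly random ball, with label $y'_t$.

For logarithmic loss, the addition raises $\sum_y\log(z_y!)$ by
$\log(k+m)-\ell(p_t,y_t)$, and the removal lowers it by
$\log(k+1)-\ell(\pi_t,y'_t)$. For square loss, the addition raises
$|z|^2/k$ by $2p_t(y_t)+1/k$, the removal lowers it by
$2\pi_t(y'_t)+O(1/k)$, and $|p_t-\pi_t|=O(1/k)$. Both potentials are
bounded, so in both cases
\[
 \sum_{t\le n}\ell(p_t,y_t)\le\sum_{t\le n}\ell(\pi_t,y'_t)+O(n/k)+B .
\]
Let $\nu_t$ be the conditional law of $(s_t,y'_t)$ just before the
removal, and $\bar\nu_n$ the average of these laws. The conditional
expectation of $\ell(\pi_t,y'_t)$ is $H(\nu_t)$, and
$\sum_tH(\nu_t)\le nH(\bar\nu_n)$. The numbers of added and removed
balls of each kind differ by at most $k$, and the vectors
$1_{(s_t,y'_t)}-\nu_t$ are bounded martingale differences. Hence
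$\EE|\bar\nu_n-\bmu_n|\to0$, and by continuity of $H$ the regret is
$O(1/k)$.

The case $d=1$ is that of binary sequences and constant predictors. Here
\cite{MF04} proves that every randomized $K$-state machine has regret
$\Omega(1/K)$ under both losses. Side information does not affect this
bound, since it may be held constant.
\end{proof}

An opponent can simulate a deterministic machine, so the lower bound of
Theorem~\ref{thm:adaptive} applies to such machines on fixed sequences
too. Randomization is therefore essential in Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:conc}

We have determined the exponent of the optimal regret of randomized
finite-state predictors on individual sequences, for every finite
alphabet and every connected context map. For $d\ge2$ parameters, regret
$\eps$ takes $\frac d2\log_2\frac1\eps$ bits to leading order when the
sequence is fixed in advance, and twice as many when it may react to
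the predictions.

Three questions remain. We have not found the right power of $\log K$ in
Theorem~\ref{thm:main}. We do not know whether the additive constant in
the exponent of Theorem~\ref{thm:union} can be removed. Finally, our
guarantees concern the long run, as do those of \cite{MF04}, and our
machines use very small transition probabilities. We have not determined
how much memory is needed to reach the same regret quickly.

\end{document}
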